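\documentclass{elsarticle}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\rationals}{\mathbb{Q}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\seq}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{A Short Geometric Proof of the Skolem and Positivity Hardness of Ergodic Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vahanwala showed that the Skolem, Positivity, and Ultimate Positivity Problems for rational Linear Recurrence Sequences (LRS) of order $k$ reduce to comparing the $n$-step probability of passing from one state to another with a threshold, in an ergodic Markov Chain with $k+1$ states. We give a simpler proof. We draw a simplex around the origin with the initial vector of the (normalised) LRS as a vertex. A small multiple of the companion matrix maps this simplex into its interior, and this map, written in barycentric coordinates, is the required Markov Chain. The argument uses only basic linear algebra: it needs neither the Skolem-Mahler-Lech Theorem nor a decomposition into non-degenerate sequences. For each of the three problems, the reduction runs in polynomial time and makes a single query, with threshold $1/2$.
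\end{abstract}
\end{frontmatter}

\section{Introduction}
A Markov Chain moves a probability distribution forward in time by a linear map. Even simple questions about the resulting sequence of distributions can therefore be as difficult as questions about arbitrary Linear Dynamical Systems. The following ones, which we take in the formulation of \cite{vahanwala}, involve only one source state and one target state. Throughout, $\naturals$ includes $0$.

\begin{definition}[Markov Reachability Problems]
\label{problems}
An instance of order $k$ consists of a stochastic matrix $\bM \in \rationals^{k\times k}$, states $i, j$, and a threshold $r \in \rationals$. Write $m_{ij}^{(n)}$ for the $(i,j)$ entry of $\bM^n$, and let $\sim$ be $<$ or $>$. The three problems ask, respectively, whether
\begin{enumerate}
\item $m_{ij}^{(n)} = r$ for some $n \in \naturals$;
\item $m_{ij}^{(n)} \sim r$ for some $n \in \naturals$;
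\item $m_{ij}^{(n)} \sim r$ for infinitely many $n \in \naturals$.
\end{enumerate}
\end{definition}

Their difficulty is measured against that of problems about Linear Recurrence Sequences (LRS). A rational LRS $\seq{u_n}_{n=0}^\infty$ of order $k \ge 1$ is given by rational initial terms $u_0, \dots, u_{k-1}$ and a recurrence
$$u_{n+k} = a_{k-1}u_{n+k-1} + \dots + a_0u_n$$
with rational coefficients and $a_0 \ne 0$. Its companion matrix $\bA \in \rationals^{k\times k}$ sends $(x_1, \dots, x_k)^T$ to $(x_2, \dots, x_k,\ a_0x_1 + \dots + a_{k-1}x_k)^T$. Hence $u_n$ is the first coordinate of $\bA^n\bu$, where $\bu = (u_0, \dots, u_{k-1})^T$. The problems in question are:
\begin{enumerate}
\item Skolem: is some term zero?
\item Positivity: is every term non-negative?
\item Ultimate Positivity: is every term from some index onwards non-negative?
\end{enumerate}
The last two are decidable up to order $5$, while deciding either at order $6$ would entail advances in Diophantine approximation \cite{loworder}. Recent preprints announce the decidability of the Skolem Problem \cite{jianhe,baccetti}, and of Positivity for LRS without repeated characteristic roots \cite{baccetti}. We use none of these results.

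The idea of scaling a linear system down until it fits inside a stochastic one goes back to Turakainen \cite{turakainen69}, who later represented word functions of rank $k$ by probabilistic automata with $k+2$ states \cite{turakainen75}. Akshay et al.\ \cite{akshay} reduced LRS problems to Markov Reachability, using chains that are not ergodic. Vahanwala \cite{vahanwala} obtained ergodic chains of order $k+1$. That proof has two stages.
\begin{enumerate}
\item The $k$ initial terms are all made nonzero, by splitting the LRS into non-degenerate subsequences and appealing to the Skolem-Mahler-Lech Theorem. (It is remarked there that this can be bypassed for Skolem and Positivity.)
\item The companion matrix is conjugated by a diagonal matrix, given an extra row and column, multiplied by a projection, scaled, and added to a stochastic matrix of rank one. Two inductions follow its powers through these operations.
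\end{enumerate}
Aghamov et al.\ \cite[Corollary 1]{aghamov} subsequently embedded any $k$-dimensional Linear Dynamical System in an ergodic chain of order $k+1$. Their chain starts from a suitably chosen distribution, whereas Definition \ref{problems} requires a single source state. The bound $k+1$ also appears in recent work on the strict-cutpoint languages of probabilistic automata \cite{chenwu,chen}.

We dispense with the number theory of the first stage, and replace the second by the choice of one simplex. The link between invariant polytopes and non-negative matrices is classical: see Dmitriev and Dynkin \cite{dmitrievdynkin} and the theory of positive realisation \cite{benvenutifarina}. The closest formulation to ours that we know is that of Kjos-Hanssen \cite[Lemma 2.1]{kjoshanssen} (see also Gill \cite{gill}), who turns affine self-maps of a triangle into a three-state automaton whose acceptance probability is a barycentric coordinate. What we add is a simplex fitted to the LRS, which supplies the source state, the target state, the threshold, and ergodicity at once.

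The first sentence below is the theorem of \cite{vahanwala}. The refinements come from the same proof.

\begin{theorem}[Main Result]
\label{main}
For rational LRS of order $k$, the Skolem, Positivity, and Ultimate Positivity Problems are reducible to Markov Reachability Problems on ergodic Markov Chains of order $k+1$. More precisely, Skolem and the complements of Positivity and Ultimate Positivity have polynomial-time many-one reductions to Problems 1, 2, and 3 of Definition \ref{problems}, respectively. This holds for either choice of $\sim$, with $r = 1/2$ and all entries of $\bM$ strictly positive.
\end{theorem}

\section{Preliminaries}
Vectors are columns, $\be_1, \dots, \be_k$ is the standard basis of $\rationals^k$, and $\one$ is the all-ones vector.

\subsection{Linear Recurrence Sequences}
\label{normalise}
We represent the input sequence by the pair $(\bA, \bu)$, so that $u_n = \be_1^T\bA^n\bu$. We may assume that $u_0 = \pm 1$, as follows.

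If $\bu = \mathbf{0}$, or if the problem is Skolem and $u_0 = 0$, the answer is yes. We then take the zero matrix for $\bA$ and $\be_1$ for $\bu$; the resulting sequence $1, 0, 0, \dots$ has the same answer. In all other cases we delete the leading zeroes, of which there are fewer than $k$ (none for Skolem), and divide by the absolute value of the first remaining term. This changes neither the recurrence nor the answer.

\subsection{Stochastic Matrices and Simplices}
A Markov Chain is given by a stochastic matrix $\bM$, that is, a non-negative square matrix whose columns sum to $1$. The powers of $\bM$ are again stochastic, and $m_{ij}^{(n)}$ is the probability of being in state $i$ after $n$ steps from state $j$. The chain is \emph{ergodic} if some power of $\bM$ has only strictly positive entries. We number the states of a chain of order $k+1$ from $0$ to $k$.

Points $\bv_0, \dots, \bv_k \in \rationals^k$ are the vertices of a \emph{simplex} if subtracting one of them from the others gives a basis of $\rationals^k$. Let $\bV$ be the $k \times (k+1)$ matrix with these points as columns. For every $\bx \in \rationals^k$, the linear system
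$$\bV\bp = \bx, \qquad \one^T\bp = 1$$
then has a unique solution $\bp \in \rationals^{k+1}$, which is an affine function of $\bx$. Its entries are the \emph{barycentric coordinates} of $\bx$.

\section{The Reduction}
We now prove Theorem \ref{main}. Given any $\bA \in \rationals^{k\times k}$ and any $\bu \in \rationals^k$ with first coordinate $u_0 = \pm 1$, we shall construct a strictly positive rational stochastic matrix $\bM$ of order $k+1$, a state $j$, and a rational $\eps > 0$ such that
\begin{equation}
\label{key}
m_{0j}^{(n)} = \frac{1 + \eps^n u_n}{2} \qquad \text{for all } n \in \naturals.
\end{equation}
This suffices. Indeed, $m_{0j}^{(n)} = 1/2$ exactly when $u_n = 0$, and $m_{0j}^{(n)} < 1/2$ exactly when $u_n < 0$, which gives all three reductions with the comparison $<$. For the comparison $>$, apply the construction to $-\bu$.

\paragraph{The simplex}
We take a pyramid whose base lies in the hyperplane $x_1 = -1$ and whose apex is the negative of the centroid of the base, and we slide the base until $\bu$ is a vertex. Explicitly, let $\bc = (\be_2 + \dots + \be_k)/k$, and for a vector $\bb$ with first coordinate $-1$ put
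$$\bv_0 = -\bb - \bc, \qquad \bv_1 = \bb, \qquad \bv_i = \bb + \be_i \quad (2 \le i \le k).$$
If $u_0 = 1$, choose $\bb = -\bu - \bc$ and $j = 0$. If $u_0 = -1$, choose $\bb = \bu$ and $j = 1$. Either way, $\bv_j = \bu$.

These points are the vertices of a simplex, since subtracting $\bv_1$ from the others gives $\be_2, \dots, \be_k$ and a vector with first coordinate $2$. As $\bv_0 = -(\bv_1 + \dots + \bv_k)/k$, the origin has the strictly positive barycentric coordinates
$$\bs = \left(\tfrac12, \tfrac1{2k}, \dots, \tfrac1{2k}\right)^T.$$

\paragraph{The Markov Chain}
For $0 \le \ell \le k$, let column $\ell$ of $\bM$ consist of the barycentric coordinates of $\eps\bA\bv_\ell$. That is, define $\bM$ by
\begin{equation}
\label{chain}
\bV\bM = \eps\bA\bV, \qquad \one^T\bM = \one^T.
\end{equation}
As $\eps \to 0$, every column of $\bM$ tends to $\bs$. So for a small rational $\eps > 0$, the matrix $\bM$ is strictly positive and stochastic, and hence ergodic.

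By \eqref{chain}, $\bV\bM^n = \eps^n\bA^n\bV$ for all $n \in \naturals$. Compare the top entries of column $j$ on the two sides. The top row of $\bV$ is $(1, -1, \dots, -1)$, the columns of $\bM^n$ sum to $1$, and $\bv_j = \bu$. Therefore
$$m_{0j}^{(n)} - \bigl(1 - m_{0j}^{(n)}\bigr) = \eps^n\,\be_1^T\bA^n\bu = \eps^n u_n,$$
which is \eqref{key}.

\paragraph{Running time}
The normalisation in \S\ref{normalise} uses fewer than $2k$ terms of the LRS. The solution of \eqref{chain} has the form $\bM = \bs\one^T + \eps\mathbf{D}$, where $\mathbf{D}$ does not depend on $\eps$ and is found by Gaussian elimination. If $\gamma$ is the largest absolute value of an entry of $\mathbf{D}$, then $\eps = 1/(2k(1+\gamma))$ is small enough. All these steps take polynomial time, even when $k$ is part of the input. This proves Theorem \ref{main}. \qed

\section{Discussion}
As an illustration, consider the LRS $1, 0, -1, 0, \dots$ with recurrence $u_{n+2} = -u_n$. It never has two consecutive nonzero terms, so the matrix construction of \cite{vahanwala} applies to none of its shifts. Our simplex is the triangle with vertices $(1, 0)$, $(-1, -\frac12)$, $(-1, \frac12)$, and $\bA$ is a quarter turn. Here $\eps = 1/5$ is already small enough, and gives
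$$
\bM = \frac{1}{40}\begin{bmatrix} 20 & 18 & 22 \\ 18 & 3 & 1 \\ 2 & 19 & 17 \end{bmatrix},
\qquad
\seq{m_{00}^{(n)}}_{n=0}^\infty = 1,\ \tfrac12,\ \tfrac{12}{25},\ \tfrac12,\ \dots
$$
The number theory is avoided because a diagonal change of basis cannot turn a zero coordinate of $\bu$ into a nonzero one, whereas sliding the base of the pyramid puts no condition on $u_1, \dots, u_{k-1}$.

The construction of \cite{vahanwala} has one feature beyond its main theorem: any strictly positive rational distribution $\bs = (s_0, \dots, s_k)^T$ can be prescribed as the stationary distribution. We recover this by moving the apex to $\bv_0 = -(s_1\bv_1 + \dots + s_k\bv_k)/s_0$, so that $\bs$ is again the vector of barycentric coordinates of the origin. As $\bb$ ranges over the hyperplane $x_1 = -1$, the apex ranges over the hyperplane $x_1 = (1-s_0)/s_0$. We can thus arrange that $\bv_j = \eta\bu$ for some $j \in \{0, 1\}$ and rational $\eta > 0$, and the same comparison of top entries gives $m_{0j}^{(n)} = s_0(1 + \eta\eps^n u_n)$. The distribution $\bs$ is stationary because $\eps\bA$ fixes the origin. In particular, any rational threshold strictly between $0$ and $1$ can replace $1/2$ in Theorem \ref{main}.

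\end{document}
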